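# Optimal Learning under Screening without a Cost Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which features of consumer-oriented learning depend on the shape of the seller's cost? A designer who weights consumer surplus strictly above profit chooses what buyers learn before a monopolist offers a menu of qualities. Kyriazis (2026a) describes the optimum for finite priors under a condition on the third derivative of cost. We drop that condition and keep his basic assumption of a twice continuously differentiable cost with positive second derivative. With a binary prior, every optimum has one separating interval and an efficiently served top atom. Below them lies either an excluded group or at most two isolated basic products, and some costs require two. If the low valuation $a$ is positive and exclusion is optimal at some prior mean, then raising the mean takes the market through exactly three regimes: basic products, exclusion with a fixed menu, and full participation without a basic product. As $a$ tends to zero, exclusion begins at a mean asymptotic to $Ka$, and we identify $K$. The earlier sufficient condition required a mean of order $a\log(1/a)$. Finally, for every nondegenerate bounded prior, every optimum sustains a continuum of products approaching the efficient quality for the highest valuation.

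## 1 Introduction

An intermediary that advises consumers also determines the demand a seller faces. If its advice leaves some consumers with a moderate willingness to pay, the seller finds it profitable to offer them a cheaper product. That product then limits the price of better ones. Kyriazis (2026a) studies how an intermediary who favors consumers should use this effect. His main theorem concerns two underlying valuations. It shows that optimal learning produces a continuous product range, below which there is at most one further group of buyers. This group is either excluded or buys an isolated basic product. The theorem also gives a sufficient condition for each of these outcomes.

Three questions remain. First, the theorem restricts the third derivative of the seller's cost, and its proof uses the resulting concavity to order and eliminate lower groups. What happens for other costs? Second, the sufficient conditions cover only part of the parameter space. How are the regimes arranged in between? Third, the analysis covers finite priors. Is product variety a general feature of consumer-oriented learning?

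Our first result gives the binary structure without the curvature condition. The separating range and the efficient top survive, and exclusion still cannot coexist with a basic product. Exactly one new configuration appears: two basic products, the lower of which is bought by consumers who know that their valuation is low. We construct costs for which every optimum has this form. Thus the earlier classification fails without a restriction on cost, but no cost in our class leads to a third basic product.

Our second result orders the regimes. Fix a positive low valuation for which exclusion is sometimes optimal, and raise the probability of the high valuation. At first everyone is served and the menu has a basic product. Participation then drops, once, and recovers linearly while the menu stays fixed. Once it returns to one, basic products never reappear. The optimum is unique at every mean above the drop. When the low valuation is small, we locate the drop to first order.

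Our third result allows any nondegenerate bounded prior. Trading buyers with different posterior values receive different qualities, posterior values reach the top of the prior's support, and a continuum of products is sold arbitrarily close to the highest efficient quality.

Two arguments replace curvature. The first changes the sizes of buyer groups while holding every quality fixed. The shape of the cost function then plays no role, and the mean and the objective can be computed exactly, even for large changes. The second describes a regular market by the share of buyers whose virtual value exceeds each level. In this variable the designer's Lagrangian is strictly concave on the relevant class of markets, whatever the cost.

### 1.1 Related literature

The screening model is that of Mussa and Rosen (1978), with ironing as in Myerson (1981). Roesler and Szentes (2017) study buyer-optimal learning under a posted price, and Condorelli and Szentes (2020) let the buyer choose her value distribution. The example in Appendix C.3 uses a shifted version of their equal-revenue distributions. Bergemann, Heumann, and Morris (2022) show that a seller who controls information pools buyers and offers finitely many products. Treating a product line as a sequence of upgrades, which underlies our change of variable, follows Wilson (1993) and Johnson and Myatt (2003).

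The closest work is Kyriazis (2026a), whose model we use. Our Theorems 1 and 2 extend his Theorem 1. His Theorem 2 shows, under curvature, that participation can be nonmonotone. His Proposition 6 finds a discontinuous switch in a neighborhood of particular priors, for quadratic cost and zero weight on profit. His Theorem 5 treats finite priors under curvature. Kyriazis (2026b) obtains separation and a top atom without curvature when the type distribution can be chosen freely. That problem has no information constraint, so lower groups do not arise.

We borrow several tools from these two papers: the accounting at a fixed revenue curve, the perturbation that rules out bunching, monotone transformations of virtual values, and the comparison between pooling and restoring the mean. The appendix indicates where they enter. The main new steps are Lemmas 2 and 7, Proposition 1, the example in Appendix C.3, and the proofs of Theorem 2(i)–(ii).

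## 2 Model

A buyer with valuation $y$ who obtains quality $x\in[0,\bar Q]$ for a payment $t$ has utility $yx-t$. The seller earns $t-c(x)$. Valuations have a nondegenerate prior $H$ on $[0,1]$ with mean $m$, and the top of its support is normalized to one. A designer publicly chooses a signal. The buyer privately observes its realization, and the seller offers a profit-maximizing menu. The designer maximizes consumer surplus plus $\beta$ times profit. Throughout, $0\le\beta<1$ and the following assumption holds.

**Assumption 1 (Cost).** The function $c$ is $C^1$ on $[0,\bar Q]$ and $C^2$ on $(0,\bar Q]$. It satisfies $c(0)=c'(0)=0$, $c''>0$ on $(0,\bar Q]$, and $c'(\bar q)=1$ for some $\bar q<\bar Q$.

This is Assumption 1 of Kyriazis (2026a). We do not impose his curvature condition, which requires $c\in C^3$ and
$$(2-\beta)[c''(x)]^2+[1-c'(x)]c'''(x)>0\qquad\text{on }(0,\bar q).$$

Let $q=(c')^{-1}$ on $[0,1]$, let $q=0$ below zero, and let $\pi(z)=\int_0^zq$. Then $q$ is continuous, and it is $C^1$ with $q'>0$ on $(0,1]$.

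### 2.1 Feasible learning

Payoffs depend on the signal only through the distribution $G$ of posterior means. We rank buyers from the top. Thus $v:(0,1]\to[0,1]$ is the nonincreasing, left-continuous quantile of $G$, and small ranks have high values. If $v_H$ is the quantile of the prior, then $G$ is feasible exactly when it is a mean-preserving contraction of $H$:
$$\int_0^sv\le\int_0^sv_H\quad\text{for all }s,\text{ with equality at }s=1.\tag{2.1}$$
For a binary prior on $\{a,1\}$, this says only that $G$ is supported on $[a,1]$ and has mean $m$.

### 2.2 Screening and information design

The *revenue curve* $r$ is the least concave majorant of $s\mapsto sv(s)$ on $[0,1]$. Its slope $z=r'$ is the ironed virtual value. The seller supplies quality $q(z(s))$ at rank $s$, profit is $\int\pi(z)$, and consumer surplus is $\int(v-z)q(z)$ (Kyriazis 2026a, Section 2.2). The objective and the mean are therefore
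$$J(G)=\int_0^1f(v(s),z(s))\,ds,\qquad M(G)=\int_0^1v(s)\,ds,$$
where
$$f(y,z)=(y-z)q(z)+\beta\pi(z).$$
For $z>0$ we have $f_z(y,z)=(y-z)q'(z)-(1-\beta)q(z)$. The curvature condition would make $f(y,\cdot)$ concave on $[0,y]$. Here it may have many local maxima.

An *optimum* is a feasible $G$ that maximizes $J$. One exists because $J$ is weakly continuous (Appendix A). A buyer *trades* if her quality is positive and is *excluded* otherwise. A distribution is *regular* if $sv(s)$ is concave.

## 3 Optimal Learning with a Binary Prior

Let the prior be supported on $\{a,1\}$, with $0\le a<m<1$. We call the quality sold to a trading atom below one a *basic product*.

**Theorem 1 (Binary structure).** *Maintain Assumption 1 and let $0\le\beta<1$.*

*(i) Every optimum has an atom at one, served at quality $\bar q$. It also has a positive density on a nonempty interval $(B,1)$, on which quality is positive, strictly increasing, and tends to $\bar q$. The rest of the distribution takes one of four forms:*

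- *(a) an excluded atom at $a$;*
- *(b) one trading atom;*
- *(c) nothing;*
- *(d) two trading atoms, the lower of which is at $a$.*

*These atoms lie strictly below $B$, and each basic product is followed by a gap in quality. If $c$ is $C^3$ near $\bar q$, the qualities sold include a nondegenerate interval ending at $\bar q$.*

*(ii) For every $a\in(0,1)$ and $\beta\in[0,1)$, there are a $C^\infty$ cost satisfying Assumption 1 and a mean $m$ at which every optimum has form (d).*

Under his curvature condition, Kyriazis (2026a) shows that only (a)–(c) occur and that quality is smooth on $(B,1)$. Without that condition, we do not assert that quality is continuous throughout $(B,1)$.

To see why there are at most two basic products, hold all qualities fixed. Take a basic product and enlarge, in proportion, all groups that buy better products. The seller keeps the same qualities provided that the posterior value of the basic product's buyers rises. This adjustment can be made in either direction unless the product is the lowest one and its buyers are already at $a$. We show that, at an optimum, each such adjustment raises the mean and has increasing returns once the mean is priced. If two adjustments are available, the designer can move them in opposite directions, preserve the mean, and gain at second order. Hence at most one is available. This leaves one basic product, or two with the lower one held at $a$.

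Form (d) arises when marginal cost is nearly constant over several ranges of quality. A small rise in virtual value can then win a large quality upgrade. The designer uses one lower group to obtain such an upgrade and another to keep the entry price at $a$ per unit of quality.

## 4 Exclusion and Participation

We now hold $a$, $\beta$, and the cost fixed and vary the prior mean.

**Theorem 2 (The order of the regimes).** *Maintain Assumption 1, let $0\le\beta<1$, and fix $a\in[0,1)$.*

*(i) Either no optimum at any $m\in(a,1)$ has exclusion, or there are thresholds $a\le m_B<m_S<1$ and a distribution $F^*$ of form (c), with mean $m_S$ and lowest value $B^*>a$, such that:*

- *for $a<m<m_B$, every optimum serves everyone and has a basic product;*
- *for $m_B<m<m_S$, the unique optimum is $\lambda F^*+(1-\lambda)\delta_a$ with $\lambda=(m-a)/(m_S-a)$, and buyers at $a$ are excluded;*
- *for $m_S\le m<1$, the optimum is unique and has form (c).*

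*In the second case, $m_B\ge a+a(m_S-a)/B^*$.*

*(ii) The second case holds for $a=0$, with $m_B=0$, and for all sufficiently small $a>0$. Let $M_0$ and $B_0$ be the mean and lowest value of $F^*$ at $a=0$. As $a\downarrow0$,*
$$m_S\to M_0,\qquad\frac{m_B}{a}\to1+\frac{M_0}{B_0}.$$

*(iii) Let $a>0$. Every optimum serves everyone and has a basic product when $m$ is sufficiently close to $a$. If $(1-t)q'(t)\le(1-\beta)q(t)$ on $[a,1]$, as holds for all $a$ near one, then exclusion is never optimal.*

Thus, for small $a>0$, the ranges in part (i) are necessary and sufficient for a basic product and for exclusion, except at the single mean $m_B$. The sufficient condition for exclusion in Kyriazis (2026a, Theorem 1(iii)) requires $m\ge2a(1-\log2a)$. Part (ii) removes the logarithm and gives the exact constant.

For $c(x)=x^2/2$ and $\beta=0$, the formulas in Appendix E of that paper give $M_0=\sqrt5\,e^{-\arctan2}$ and $M_0/B_0=(5+M_0)/4$. For small $a$, exclusion is then optimal from about $m=2.43a$ to about $m=0.74$.

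The ordering rests on two observations. First, diluting a market with buyers at $a$ reduces the objective at most proportionally. The optimal payoff per unit of $m-a$ is therefore nonincreasing in $m$, and exclusion corresponds to a range on which it is constant. Second, the choice of the upper part of the market is a concave problem. For $\theta<\bar q$, define
$$L_\theta(G)=J(G)-\theta\,[M(G)-a].$$
Let $\mathcal F_\theta$ be the set of regular distributions on $[a,1]$ that have an atom at one and satisfy $q(z)>\max\{\theta,0\}$ almost everywhere. Such a distribution is determined by its *profile*
$$u(t)=|\{s:z(s)>t\}|,\qquad0\le t<1,$$
which is the share of buyers who purchase more than quality $q(t)$.

**Proposition 1 (Concavity in the profile).** *Under Assumption 1, the profiles of distributions in $\mathcal F_\theta$ form a convex set. On this set, the lowest posterior value is affine, $M$ is concave, and $L_\theta$ is strictly concave.*

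## 5 General Priors

Under a general prior, the constraints (2.1) may bind at infinitely many ranks. Garbling an optimal signal nevertheless always remains feasible, and garblings suffice to establish product variety.

**Theorem 3 (Product variety).** *Maintain Assumption 1 and let $0\le\beta<1$. Let $H$ be any nondegenerate prior on $[0,1]$ whose support contains one. Every optimum has the following properties.*

*(i) Outside a null set, distinct trading posterior values receive distinct qualities.*

*(ii) Its support contains one. It has an atom at one if and only if $H$ does.*

*(iii) For every $\varepsilon>0$, the distribution of purchased quality has a nonzero atomless part in $(\bar q-\varepsilon,\bar q)$.*

In particular, no optimum induces a finite or countable menu. Part (ii) contrasts with Roesler and Szentes (2017), where the buyer-optimal distribution can end at an atom strictly below the top of a continuous prior. Here higher posterior values are most useful among the buyers who receive the most quality, so the designer uses the entire upper range.

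## 6 Conclusion

Consumer-oriented learning sustains a continuum of products for every cost satisfying Assumption 1 and every nondegenerate bounded prior. With two valuations, dropping the curvature condition adds one possible form to the lower end of the menu. When exclusion occurs, it occupies a single interval of prior means.

We have not determined the exact set of low valuations for which exclusion occurs, the order of the remaining regimes when it never does, or whether the optimum is unique below $m_B$.

# Appendix

## A Revenue curves

Write $U(s)=r(s)/s$. A rank is a *contact* if $v(s)=U(s)$. A *face* is a maximal nondegenerate interval $[\ell,h]$ on which $r$ is affine. It is *pure* if $v=U(h)$ on $(\ell,h]$. It is a *trading face* if its slope is positive and $\ell>0$.

We use four elementary facts. The first two are in Kyriazis (2026a, Appendix A).

**(R1)** The curve $r$ is continuous, and every rank in $(0,1]$ that is not interior to a face is a contact. Hence $z\le v\le U$ almost everywhere. Conversely, suppose a continuous concave function dominates $sv(s)$, equals it at $0$ and $1$, and is affine on each interval where it is strictly larger. Then it is $r$.

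**(R2)** On a face $[\ell,h]$ with slope $z_I$, we may *refill* $v$ with any nonincreasing function between $U(h)$ and $U$. This leaves $r$ unchanged and changes $J$ by $q(z_I)$ times the change in the mean.

**(R3)** By (R1), conditioning on the ranks up to a contact preserves their virtual values. Conversely, let $F$ have lowest value $B$ and virtual values at least $t$, and let $y=\lambda B+(1-\lambda)t\ge0$. In $\lambda F+(1-\lambda)\delta_y$, the atom has virtual value $t$, and the payoff is $\lambda J(F)+(1-\lambda)f(y,t)$.

**(R4)** If $G_n\to G$ weakly, then $r_n\to r$ on $(0,1)$ and $(v_n,z_n)\to(v,z)$ almost everywhere. Indeed, any limit of the $r_n$ is a concave majorant of $sv(s)$. In the other direction, for each $\varepsilon>0$ we eventually have $v_n(s)\le v(s-\varepsilon)+\varepsilon$ for all $s>\varepsilon$, and $r$ is uniformly continuous. Convergence of concave functions then gives convergence of slopes. Since $0\le f(v,z)\le\bar q$, the objective is weakly continuous.

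Let $p=v(0+)=z(0+)$ be the highest posterior value and let $b\ge0$ be its mass. If $b>0$, then $[0,b]$ is a face. Every other face has $\ell>0$ and a positive intercept. For $s>b$ we have $z<p$, and $U'=(z-U)/s<0$ almost everywhere.

The *separating set* $S$ consists of the ranks that have $z>0$ and belong to no face. On $S$ we have $v=U$, and distinct ranks receive distinct qualities.

## B Optimal learning with general priors

In this appendix, $v$ is optimal under an arbitrary prior. Any mean-preserving contraction of $v$ is feasible.

### B.1 No bunching

The first lemma adapts the perturbation in Kyriazis (2026a, Appendix B.2.1). We arrange it to be a contraction, so that it is feasible under every prior.

**Lemma 1.** *Every trading face is pure.*

*Proof.* Suppose the trading face $[\ell,h]$, with slope $z_I$, is not pure. Refill it with $w=\min\{U,k\}$, where $k>U(h)$ preserves the mean, and set $w=v$ elsewhere. The difference $v-w$ changes sign at most once, from positive to negative. Thus $w$ is a contraction of $v$, and by (R2) it is optimal. Moreover, $w=U$ on some $[s_1,h]$ with $\ell<s_1<h$.

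Fix $s_1<s_2<x<h$. On $(s_2,x]$, replace $w$ by $\max\{w,U(x)+\varepsilon/x\}$. Since $U'$ is bounded away from zero, this adds $O(\varepsilon^2)$ to the mean. Remove the same amount by lowering $w$ to $U(s_2)$ on a short interval ending at $s_2$. The result $w_\varepsilon$ is a contraction of $w$, and $\|w_\varepsilon-w\|_1=O(\varepsilon^2)$.

Its revenue curve $r+\eta$ is the least concave majorant of $r$ and the point $(x,r(x)+\varepsilon)$. This curve differs from $r$ along two segments, which join the raised point to $r$ at ranks $\ell_\varepsilon\le\ell$ and $h_\varepsilon\ge h$. These ranks tend to $\ell$ and $h$ because the face is maximal. On $(\ell_\varepsilon,x)$ we have $0\le\eta'\le\varepsilon/(x-\ell)$, and $\eta'$ integrates to $\varepsilon$. The right segment is symmetric. Hence $\eta'/\varepsilon$ is bounded and converges in $L^1$ to $1_{(\ell,x)}/(x-\ell)-1_{(x,h)}/(h-x)$. It follows that
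$$J(w_\varepsilon)-J(w)=\varepsilon q'(z_I)\left[\frac1{x-\ell}\int_\ell^xw-\frac1{h-x}\int_x^hw\right]+o(\varepsilon).$$
The bracket is positive, which contradicts optimality. ∎

### B.2 Separation near the top

**Lemma 2.** *We have $b<1$ and $z(b+)=p$. For every $s_0>b$, the set $S\cap(b,s_0)$ has positive measure.*

*Proof.* The function $\int_0^sv_H-ms$ is concave and positive on $(0,1)$. Equal masses at $m\pm\varepsilon$ are therefore feasible for small $\varepsilon$. Their virtual values are $m+\varepsilon$ and $m-3\varepsilon$, so they yield $\beta\pi(m)+(1-\beta)\varepsilon q(m)+o(\varepsilon)$. This exceeds $J(\delta_m)$. Hence $b<1$.

*Lowering the revenue curve.* Fix $s_*\in(b,1)$. Let $\tilde r\le r$ be continuous and concave, equal to $r$ at $0$ and $1$, and affine on every interval where $v<U$. By (R1), it is the revenue curve of $\tilde v=\min\{v,\tilde r/s\}$. Suppose $\tilde v=v$ beyond $s_*$, and put $d=\int(v-\tilde v)$ and $\tilde z=\tilde r'$. We claim that
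$$\int_0^1[f(v,\tilde z)-f(v,z)]\,ds\le Cd,\tag{B.1}$$
where $C$ does not depend on $\tilde r$.

Let $y_*>m$ be the average of $v$ on $(0,s_*)$. Set
$$\hat v=(1-\delta)\tilde v+\delta y_*,\qquad\delta=\frac d{y_*-m+d}.$$
This quantile has mean $m$. For $s\le s_*$ we have $\int_0^s\hat v\le\int_0^sv$, and beyond $s_*$ we have $\hat v\ge v$. So $\hat v$ is a contraction of $v$.

Its virtual value is $\hat z=(1-\delta)\tilde z+\delta y_*$. Where $\tilde z\le y_*$, we have $\hat z\ge\tilde z$ and hence $f(\hat v,\hat z)\ge(1-\delta)f(\tilde v,\tilde z)$. Elsewhere both virtual values lie in $[y_*,1]$, where $f$ is Lipschitz. Thus $J(\tilde v)\le J(\hat v)+O(\delta)\le J(v)+O(d)$. Finally, $\int f(v,\tilde z)\le J(\tilde v)+\bar qd$. This proves (B.1).

*No jump below the top atom.* Suppose $z_0:=z(b+)<p$, so that $b>0$. If $z_0\le0$, pool all ranks beyond $b$ at their average value. These ranks contributed nothing, so the contraction gives another optimum. It has the pure face $[b,1]$, with slope below $p$, and we work with it instead. In view of Lemma 1, two cases remain:

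1. A pure face $[b,s_0]$ starts at $b$.
2. No face starts at $b$. We can then choose a contact $s_0\in(b,s_*)$ arbitrarily close to $b$.

Choose $\zeta\in(\max\{z_0,0\},p)$ with
$$\gamma:=q(\zeta)-\beta q(p)-(1-\beta)q(z_0)>0.$$
Let $\tilde z=\zeta$ on $(b-\varepsilon/(p-\zeta),b)$, let $\tilde z=z+\varepsilon/(s_0-b)$ on $(b,s_0)$, and let $\tilde z=z$ elsewhere. For small $\varepsilon$, this defines a curve $\tilde r$ as above, with $0\le r-\tilde r\le\varepsilon$. Ranks below $b$ contribute $O(\varepsilon^2)$ to $d$. Ranks in $(b,s_0)$ contribute nothing in the first case and at most $\varepsilon(s_0-b)/b$ in the second.

Since $q$ is nondecreasing, $f(p,\zeta)-f(p,p)\ge(p-\zeta)[q(\zeta)-\beta q(p)]$, and
$$f(v,\tilde z)-f(v,z)\ge-(1-\beta)q(z)(\tilde z-z)\qquad\text{whenever }z\le\tilde z\le v.$$
The left side of (B.1) is therefore at least $\gamma\varepsilon$. This is a contradiction for small $\varepsilon$, once $s_0$ is close to $b$ in the second case.

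*Positive separation.* We now know that $z(b+)=p$, so no face starts at $b$. Suppose $S\cap(b,s_0)$ is null. Shrink $s_0$ so that it is a contact below $s_*$ and $z\ge p/2$ on $(b,s_0)$. By Lemma 1, $v<U$ almost everywhere on this interval.

On $(b,s_0)$, the function $g=-f_z(v,z)$ is strictly below $(1-\beta)q(p)$ and tends to this value as $s\downarrow b$. For $t$ close to $p$, it therefore exceeds its own average wherever $z>t$. Let $k$ be $(z-t)_+$ minus its average on $(b,s_0)$. Then $\int_b^{s_0}gk>0$.

Set $\tilde z=z-\varepsilon k$ on $(b,s_0)$ and $\tilde z=z$ elsewhere. For $\varepsilon<1$, this slope is nonincreasing and constant on faces. Also $\tilde r\le r$, because $k$ is nonincreasing with zero integral. We have $0\le v-\tilde v\le\varepsilon$, and $v-\tilde v$ vanishes for small $\varepsilon$ at each rank with $v<U$. Dominated convergence gives $d=o(\varepsilon)$. But the left side of (B.1) is $\varepsilon\int gk+o(\varepsilon)$, a contradiction. ∎

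### B.3 Moving mean toward the top

Kyriazis (2026a) bounds the loss from pooling by using concavity of $f$. The next lemma obtains the first-order loss at almost every separating rank without it.

**Lemma 3.** *For almost every $x\in S$, there are contacts $x_n\uparrow x$ with the following property. Replacing $v$ by $v(x)$ on $(x_n,x]$ changes $r$ only on that interval, lowers the mean by some $D_n>0$, and lowers $J$ by $q(z(x))D_n+o(D_n)$.*

*Proof.* Almost every $x\in S$ is a density point of $S$ at which the monotone function $z$ is differentiable. Take such an $x$, choose $x_n\in S$ increasing to $x$, and put $h_n=x-x_n$. By (R1), pooling replaces $r$ by its chord on the block. Its slope $\bar z_n$ is the average of $z$ there.

Since $v=U$ on $S$ and $U'(x)<0$, the ratio $D_n/h_n^2$ is bounded away from zero. On the block, $z$ and $\bar z_n$ are within $O(h_n)$ of $z(x)$. As $f(v(x),\cdot)$ is differentiable at $z(x)$,
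$$\int_{x_n}^x[f(v(x),z)-f(v(x),\bar z_n)]\,ds=o(h_n^2).$$
The rest of the loss is $\int_{x_n}^x[v-v(x)]q(z)\,ds=[q(z(x))+o(1)]D_n$. ∎

Call $(0,s_0]$ *free* if every quantile with mean $m$ and values in $[v(1),1]$ is feasible, provided that it equals $v$ beyond $s_0$ and is uniformly close enough to $v$.

**Lemma 4.** *Suppose $(0,s_0]$ is free and $s_0>b$. Let $\sigma$ be the essential supremum of $S\cap(0,s_0)$. Then $\sigma>b$, no face meets $(b,\sigma)$, $p=1$, and $b>0$.*

*Proof.* Lemma 2 gives $\sigma>b$. A face meeting $(b,\sigma)$ would be a pure trading face followed by a positive-measure part of $S\cap(0,s_0)$. Pool at a rank $x$ in that part as in Lemma 3, and restore the mean by moving $v$ toward $U$ on the face. If the face has slope $z_I$, the gain is $[q(z_I)-q(z(x))]D_n+o(D_n)>0$. So there is no such face. Thus $v=U$ on $(0,\sigma]$, and $z$ is positive and strictly decreasing on $(b,\sigma)$.

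Following Kyriazis (2026b), we perturb $z$ by functions of itself. A *test direction* is a function $k=\phi\circ z$ on $(b,\sigma)$, with $\phi$ Lipschitz, that vanishes outside a compact subinterval. For small $|\varepsilon|$, $z+\varepsilon k$ is nonincreasing. Because $z$ is strictly decreasing, the indicator of any compact subinterval is a bounded almost-everywhere limit of nonnegative test directions supported in it.

Suppose $p<1$ or $b=0$. Fix a test direction $k_0\ge0$ with integral one. Fix a rank $x<\sigma$ beyond its support at which Lemma 3 applies. For small $t$, choose $k_t\ge0$ supported in $(0,t]$ with integral one. Take $k_t=1/t$ if $p<1$, and take a test direction otherwise.

Put $\eta(s)=\int_0^s(k_t-k_0)$. For small $\varepsilon>0$, $v+\varepsilon\eta/s$ is a quantile bounded by one, with revenue curve $r+\varepsilon\eta$. The mean rises by $\varepsilon I_t$, where $I_t=\int\eta/s$. The objective rises by
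$$\varepsilon\int q(z)\frac\eta s\,ds+\varepsilon\int f_z(v,z)\eta'\,ds+o(\varepsilon).$$
As $t\downarrow0$, we have $I_t\to\infty$, the first integral is $[q(p)+o(1)]I_t$, and the second is bounded. Fix $t$ so that the gain per unit of mean exceeds $q(z(x))$. Taking $\varepsilon=D_n/I_t$ and pooling at $x$ then gives a feasible improvement. ∎

### B.4 Proof of Theorem 3

Ranks with a common positive quality lie on one face, so Lemma 1 gives (i).

For (ii), suppose $p<1$ and put $\Delta(s)=\int_0^s(v_H-v)\ge0$. Then $\Delta(s)/s\to1-p>0$ as $s\downarrow0$.

If $b>0$, we also have $\Delta(b)>0$. Otherwise, $\Delta\ge0$ and $v(b+)=p$ would force $v_H(b+)\ge p$. Then $v_H\ge v$ on $(0,b]$, strictly near zero, which gives $\Delta(b)>0$ after all.

Since $\Delta$ is continuous, and concave on $[0,b]$, the ratio $\Delta(s)/s$ is bounded away from zero on $(0,s_0]$ for some $s_0>b$. This interval is free, contrary to Lemma 4. Hence $p=1$.

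If $H$ has no atom at one, (2.1) gives $b=0$. If $H$ has an atom of mass $h_1$ at one, then $(0,h_1]$ is free, and Lemma 4 rules out $b=0$. This proves (ii).

Part (iii) follows from Lemma 2, because $z(b+)=1$ and quality is strictly decreasing in rank on $S$. ∎

## C Binary structure

From now on the prior is binary, and $V(m)$ denotes the optimal value at mean $m$. The interval $(0,1]$ is free. By Lemmas 2 and 4, an optimum has an atom of mass $b>0$ at one, and $v=U$ on $(0,\sigma]$, where $\sigma$ is the essential supremum of $S$. On $(b,\sigma)$, the virtual value is positive and strictly decreasing, with $z(b+)=1$. We call the conditional distribution of the ranks $(0,\sigma]$ the *upper part*, and write $B=v(\sigma)$.

### C.1 Dilution and the multiplier

**Lemma 5.** *Let $G\ne\delta_a$ be supported on $[a,1]$, and let $G_\lambda=\lambda G+(1-\lambda)\delta_a$ with $0<\lambda<1$. Then $J(G_\lambda)\ge\lambda J(G)$, with equality only if the added buyers are excluded. Consequently, $V(m)/(m-a)$ is nonincreasing. At an optimum, the excluded buyers, if any, form one pure face with value $a$.*

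*Proof.* Let $r_0(s)=\lambda r_G(s/\lambda)$ on $[0,\lambda]$, with slope $z_0$. Let $s^*$ minimize $[a-r_0(s)]/(1-s)$ on $[0,\lambda]$, and let $z^*$ be the minimum. Since $G\ne\delta_a$, we have $z^*<a$. The revenue curve of $G_\lambda$ follows $r_0$ up to $s^*$ and then runs to $(1,a)$ with slope $z^*$. In particular, $z_0\le z^*$ on $(s^*,\lambda)$.

Let $v$ be the quantile of $G_\lambda$ and let $B_G$ be the lowest value of $G$. Direct integration gives
$$\int_{s^*}^1(v-z^*)-\int_{s^*}^\lambda(v-z_0)=\lambda(B_G-a).$$
The profit term does not fall, so
$$J(G_\lambda)-\lambda J(G)\ge q(z^*)\lambda(B_G-a)+\int_{s^*}^\lambda(v-z_0)[q(z^*)-q(z_0)]\ge0.$$
Suppose $z^*>0$. If $B_G>a$, the first term is positive. If $B_G=a$, the final segment passes strictly above $r_0(\lambda)=a\lambda$. Then $z_0<z^*<v$ on a set of positive measure, and the second term is positive.

Diluting an optimum shows that $V(m)/(m-a)$ is nonincreasing.

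The last claim is argued as in Kyriazis (2026a, Appendix B.2.3). Let an optimum have trading share $\tau<1$ and trading part $F$. The rank $\tau$ is a contact, so the payoff is $\tau J(F)>0$. If the excluded values were not all $a$, the mixture of $F$ and $\delta_a$ with mean $m$ would put more weight than $\tau$ on $F$ and do better. Hence $v=a$ beyond $\tau$, and $r$ is affine there. ∎

Given a test direction $k$ with zero integral, put $\eta(s)=\int_0^sk$. *Moving along $k$* means replacing $v$ by $v+\varepsilon\eta/s$. This changes $z$ by $\varepsilon k$ and the mean by exactly $\varepsilon\int\eta/s$. The multiplier construction in the next lemma follows Kyriazis (2026a, Appendix B.3).

**Lemma 6.** *Each optimum has a multiplier $\theta$ such that $dJ=\theta\,dM$ along every test direction with zero integral. Some such direction has $dM=1$. Moreover, $q(z)>\theta$ on $(0,\sigma)$, and for some constant $\xi$,*
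$$f_z(v(s),z(s))+\int_s^\sigma\frac{q(z(t))-\theta}t\,dt=\xi\quad\text{for almost every }s\in(b,\sigma).\tag{C.1}$$
*If a trading face starts at $\sigma$, its slope is strictly below $z(\sigma-)$.*

*Proof.* Take two nonnegative test directions with unit integrals and ordered, disjoint supports. Their difference has $dM\ne0$. Rescale it to obtain $k_*$ with $dM=1$, and let $\theta=dJ(k_*)$. Such a direction exists in every subinterval of $(b,\sigma)$.

For any test direction $k$ with zero integral, moving along $k-dM(k)k_*$ is feasible with either sign. Hence $dJ(k)=\theta\,dM(k)$. By Fubini's theorem, the left side of (C.1) integrates to zero against every such $k$. Approximating indicators gives (C.1).

Pooling at $x$ as in Lemma 3 and restoring the mean elsewhere gives $q(z(x))\ge\theta$ for almost every $x\in(b,\sigma)$. The inequality is strict because $z$ is strictly decreasing.

Finally, suppose a trading face $[\sigma,h]$ has slope $z_1=z(\sigma-)$. Its buyers have a common value $y<B$. Take $k=\phi\circ z$ on $(b,h)$, where $\phi$ is Lipschitz, vanishes near one, and has $\phi(z_1)=1$. Change $z$ by $\varepsilon k$, keep $v=U$ up to $\sigma$, and leave $v$ unchanged beyond $\sigma$. By adding test directions to $k$, we can ensure that $\int_b^hk=0$ and that the mean is preserved. Both signs of $\varepsilon$ are then feasible.

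By (C.1), the derivative of the objective is $(h-\sigma)[f_z(y,z_1)-\xi]$, so $f_z(y,z_1)=\xi$. Letting $s\uparrow\sigma$ in (C.1) gives $f_z(B,z_1)=\xi$. This is impossible, because $f_z$ is strictly increasing in its first argument. ∎

### C.2 Rescaling groups at fixed qualities

All faces of an optimum are pure. Let $A(s)=r(s)-sz(s)$ be the intercept of the tangent at $s$. Let $\hat s$ be the right endpoint of the face containing $s$ in its interior, with $\hat s=s$ if there is none. Purity gives $v=z+A/\hat s$ almost everywhere. With $d\nu=ds/\hat s$,
$$M=r(1)+\int A\,d\nu,\qquad J=\int q(z)A\,d\nu+\beta\int\pi(z)\,ds.\tag{C.2}$$
The measure $\nu$ is unchanged when ranks are rescaled. It gives a face $[\ell,h]$ the mass $1-\ell/h$.

Select faces $[\ell_i,h_i]$, $i=1,\dots,n$, in increasing order of rank, with $\ell_1>0$. They need not be adjacent. Denote their slopes by $z_1>\dots>z_n$ and their intercepts by $0<A_1<\dots<A_n$, and put $e_i=\ell_i/h_i$. They divide the remaining ranks into blocks $0,\dots,n$, where block $i$ follows face $i$. A block may be a single point.

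Given $\kappa=(\kappa_1,\dots,\kappa_n)$, define
$$\kappa_0=0,\qquad\lambda_n=1,\qquad\lambda_{i-1}=\lambda_i+\frac{\kappa_i-\kappa_{i-1}}{A_i}.$$
For $s$ in block $i$, set $\tilde r(\lambda_is)=\lambda_ir(s)+\kappa_i$. Interpolate linearly between blocks. The segment that replaces face $i$ has slope $z_i$ and intercept
$$\lambda_{i-1}A_i+\kappa_{i-1}=\lambda_iA_i+\kappa_i.$$
As long as $0<\lambda_{i-1}\ell_i<\lambda_ih_i$ for all $i$, the curve $\tilde r$ is concave and has the same slopes as $r$. Fill all its faces purely. The resulting distribution has lowest value $r(1)+\kappa_n$ and highest value one.

On block $i$, the intercept becomes $\lambda_iA+\kappa_i$, which is affine in $\kappa$. Face $i$ contributes $(\lambda_iA_i+\kappa_i)(1-e_i\lambda_{i-1}/\lambda_i)$ to $\int A\,d\nu$. Profit is affine in $\kappa$. Expanding (C.2) therefore gives the exact formulas
$$M(\kappa)=\text{affine}-\sum_iN_i,\qquad J(\kappa)=\text{affine}-\sum_iq(z_i)N_i,\qquad N_i=\frac{e_i\,\kappa_i(\kappa_i-\kappa_{i-1})}{\lambda_iA_i}.\tag{C.3}$$

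Call coordinate $i$ *admissible* if face $i$ is a trading face and either $i<n$ or $r(1)>a$. Small changes in admissible coordinates keep the support in $[a,1]$.

**Lemma 7.** *Along an admissible coordinate $i$, the function $J-q(z_i)M$ is affine and $M$ is strictly concave. At an optimum,*
$$\partial_iM>0\qquad\text{and}\qquad\partial_iJ>q(z_i)\,\partial_iM.$$

*Proof.* Write $x=\kappa_i$ and set the other coordinates to zero. In (C.3) only $N_i=e_ix^2/(\lambda_iA_i)$ remains. Here $\lambda_i=1-x/A_{i+1}$ if $i<n$, and $\lambda_i=1$ if $i=n$. This proves the first statement.

Let $g=J-q(z_i)M$. If $M(x)=m$, optimality gives $g(x)\le g(0)$. If $|x|$ is small and $M(x)<m$, refilling face $i$ restores the mean and yields the payoff $g(x)+q(z_i)m$. The refilled face is not pure, so Lemma 1 gives $g(x)<g(0)$. It therefore suffices to show that $\partial_iM>0$, since $g$ must then have positive slope.

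For $i=n$, (C.2) gives $\partial_nM\ge1+(1-2e_n)>0$.

Let $i<n$ and suppose $\partial_iM\le0$. Then $M(x)<m$ for small $x>0$, so $g$ has negative slope. Decrease $x$ from zero for as long as the construction is defined. Along this path $g(x)>g(0)$. By the two observations above and continuity, $M(x)>m$ along the whole path. We show that, on the contrary, $M$ has a limit below $m$ at its end.

Put $\alpha=\lambda_0=\dots=\lambda_{i-1}<1$ and $\lambda=\lambda_i>1$. These satisfy
$$(1-\alpha)A_i=(\lambda-1)(A_{i+1}-A_i).\tag{C.4}$$
The path ends when $\alpha=0$ or $\lambda e_{i+1}=1$.

Before face $i$, intercepts are multiplied by $\alpha$. On block $i$ they become $A-(\lambda-1)(A_{i+1}-A)\le A$. Nothing changes after face $i+1$. So it suffices to show that the contribution of the two faces,
$$\alpha A_i(1-e_i\alpha/\lambda)+A_{i+1}(1-\lambda e_{i+1}),$$
ends strictly below its initial value $A_i(1-e_i)+A_{i+1}(1-e_{i+1})$.

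This is immediate if $\alpha=0$. If $\lambda e_{i+1}=1$, then by (C.4) the contribution is at most
$$A_i(1-e_ie_{i+1}\alpha)=A_i(1-e_i)+e_iA_{i+1}(1-e_{i+1}).$$
This is again smaller, because $e_i<1$. ∎

**Proof of Theorem 1(i).** Suppose an optimum has at least three trading faces, or has two and $r(1)>a$. Select three in the first case and both in the second. Coordinates $1$ and $2$ are admissible, and we vary only these.

By Lemma 7, the constraint $M=m$ has a nonzero gradient, and its Lagrange multiplier is $\theta'=\partial_1J/\partial_1M>q(z_1)>q(z_2)$. By (C.3), the quadratic part of $J-\theta'M$ at zero is
$$\omega_1\kappa_1^2+\omega_2\kappa_2(\kappa_2-\kappa_1),\qquad\omega_i=\frac{[\theta'-q(z_i)]e_i}{A_i}>0.$$
Both partial derivatives of $M$ are positive, so nonzero vectors tangent to the constraint have $\kappa_1\kappa_2<0$. The quadratic form is positive on them, which violates the second-order necessary condition. Hence there are at most two trading faces, and if there are two then $r(1)=a$.

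Next suppose a trading face coexists with exclusion. Select it and the excluded face, and vary $\kappa_1$. Each resulting distribution is a mixture of an excluded atom at $a$ and a trading part. For small $\kappa_1$, the trading part has mean above $m$. Put $\rho=V(m)/(m-a)$. Lemma 5, applied to the trading part, gives $J-\rho(M-a)\le0$, with equality at $\kappa_1=0$. Thus $\rho=\partial_1J/\partial_1M>q(z_1)$. By Lemma 7, $J-\rho M$ is then strictly convex in $\kappa_1$. It cannot have an interior maximum, so this case is impossible.

Almost every rank beyond $\sigma$ lies in a trading face or in the excluded face. Since there are finitely many of these, we obtain (a)–(d). Their values lie strictly below $B$ because $U$ is strictly decreasing beyond $b$. Distinct faces have distinct slopes, and Lemma 6 gives the remaining quality gap.

On compact subintervals of $(b,\sigma)$, the derivative $v'=(z-v)/s$ is bounded and bounded away from zero. This gives the positive density on $(B,1)$.

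Finally, if $z$ jumps at $s\in(b,\sigma)$, then (C.1) shows that $f_z(v(s),\cdot)$ takes the same value at both one-sided limits. If $c$ is $C^3$ near $\bar q$, then $f_{zz}=(y-z)q''-(2-\beta)q'<0$ near $(1,1)$. There are then no jumps near $b$, so the qualities sold include an interval ending at $\bar q$. ∎

### C.3 Proof of Theorem 1(ii)

We first solve a problem in which $q$ is a step function, and then smooth it. Fix $0<t_1<t_2<a<t_3<1$. For a distribution on $[a,1]$ with mean $m$, define
$$s_i=|\{z\ge t_i\}|,\qquad P_i=\max_s[r(s)-t_is]=r(s_i)-t_is_i,\qquad W_i=\int_0^{s_i}(v-z)+\beta P_i.$$
If $q=\sum_i\mu_i1_{[t_i,\infty)}$, the integral defining $J$ equals $\sum_i\mu_iW_i$. Each $W_i$ is upper semicontinuous by (R4) and Fatou's lemma.

*An upper bound.* We have
$$\int_0^{s_i}v\le m-a(1-s_i),\qquad P_i\ge P_{i+1}+(t_{i+1}-t_i)s_{i+1},\qquad P_1\ge a-t_1.$$
With $k=(a-t_2)/(t_2-t_1)$, the first two inequalities give
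$$W_1\le m-t_1-(1-\beta)P_1,\qquad W_2\le m-a-(1-\beta)P_2+k(P_1-P_2).$$

If $P_3=0$, then $W_3=0$. Otherwise put $w=P_3/s_3\in(0,1-t_3]$. Integrating $v\le\min\{1,t_3+P_3/s\}$ gives $W_3\le s_3\psi(w)$, where $\psi(w)=w[\log((1-t_3)/w)+\beta]$. Hence
$$W_3\le\Lambda P_2,\qquad\Lambda=\max_{0<w\le1-t_3}\frac{\psi(w)}{w+t_3-t_2}>0.$$
Since $\psi$ is strictly concave and $\psi'(1-t_3)<0$, the maximizer $w^*$ is unique and interior.

Choose $\mu_1>k/(1-\beta)$, $\mu_2=1$, and $\mu_3=(1-\beta+k)/\Lambda$. In the resulting bound on $J^0=\sum\mu_iW_i$, the terms in $P_2$ cancel and $P_1$ has a negative coefficient. Thus $J^0\le\bar J$, where $\bar J$ is the value of the bound at $P_1=a-t_1$.

*Distributions attaining the bound.* Let $F$ have quantile $\min\{1,t_3+w^*/s\}$ and lowest value $B=t_3+w^*$. For $P\ge a-t_2$, put
$$s_3(P)=\frac P{B-t_2},\qquad s_2(P)=\frac{a-t_1-P}{t_2-t_1}.$$
At $P=a-t_2$ we have $s_3<s_2=1$. Let $\bar P$ be the value at which $s_3=s_2$. For $P\in[a-t_2,\bar P]$, define
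$$G_P=s_3F+(s_2-s_3)\,\delta_{t_2+P/s_2}+(1-s_2)\,\delta_a.$$
For interior $P$, its revenue curve has the slopes $1,t_3,t_2,t_1$. At its own mean, it satisfies the bounds on $W_1$, $W_2$, $W_3$, and $P_1$ with equality, and $P_2=P$.

At both endpoints, $G_P$ is a mixture of $F$ and $\delta_a$, with more weight on $F$ at $\bar P$. Choose $m$ strictly between the two endpoint means. Let $P^*$ be the largest solution of $M(G_P)=m$, and put $G^*=G_{P^*}$. Since $P^*$ is interior, the quantile of $G^*$ has two jumps.

We claim that $G^*$ is the only feasible distribution with $J^0=\bar J$ and $W_3\ge\Lambda P^*$. Any such distribution has $P:=P_2\ge P^*$. Equality in the bounds forces $s_2=s_2(P)$ and $s_3=s_3(P)$, so $P\le\bar P$. It also forces $v$ to agree with the quantile of $G_P$ outside $(s_3,s_2]$. On that interval $v\ge t_2+P/s_2$, because $s_2$ is a contact. Hence $m\ge M(G_P)$. This requires $P=P^*$ and equality of the quantiles.

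*Breaking the tie.* Let $\mathcal K$ consist of the feasible distributions for which, for some $\sigma\in[0,1]$, $sv(s)$ is concave on $(0,\sigma)$ and $v$ is constant on $(\sigma,1]$. This set is weakly compact and contains every optimum of form (a), (b), or (c). Its quantiles have at most one jump, so $G^*\notin\mathcal K$.

Put $J^\varepsilon=J^0+\varepsilon W_3$. For some $\varepsilon>0$, we have $J^\varepsilon(G)<J^\varepsilon(G^*)$ for every $G\in\mathcal K$. Otherwise, letting $\varepsilon\downarrow0$ would give a sequence in $\mathcal K$ with $W_3\ge\Lambda P^*$ and $J^0\to\bar J$. By upper semicontinuity and the claim, its limit points would equal $G^*$. Fix such an $\varepsilon$, and let $q^\varepsilon$ be the corresponding step function.

*Smoothing.* For large $n$, mollify $q^\varepsilon$ from one side and add $t/n$. This gives a $C^\infty$ function with $q_n(0)=0$, $q_n'>0$, and
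$$q^\varepsilon(t)\le q_n(t)\le q^\varepsilon(t+1/n)+1/n\quad\text{on }[0,1].$$
The cost $c_n(x)=\int_0^xq_n^{-1}$ satisfies Assumption 1 with $\bar Q=q_n(2)$. Its objective $J_n$ satisfies $J_n(G^*)\ge J^\varepsilon(G^*)$.

Suppose infinitely many $J_n$ had a maximizer $G_n\in\mathcal K$. Along a subsequence, $G_n\to G\in\mathcal K$. By (R4) and Fatou's lemma,
$$J^\varepsilon(G)\ge\limsup_nJ_n(G_n)\ge J^\varepsilon(G^*),$$
a contradiction. For large $n$, part (i) therefore leaves only form (d). ∎

## D Exclusion and participation

### D.1 Proof of Proposition 1

Put $t_\theta=c'(\max\{\theta,0\})$. The profiles of $\mathcal F_\theta$ are the nonincreasing, right-continuous functions $u:[0,1)\to(0,1]$ that are bounded away from zero, equal one on $[0,t_\theta]$, and satisfy $\int u\ge a$. This set is convex, and the lowest posterior value is $r(1)=\int u$.

We have $r(s)=\int_0^1\min\{s,u(t)\}\,dt$. By regularity,
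$$v(s)-z(s)=\frac1s\int_0^1u(t)\,1\{u(t)\le s\}\,dt\quad\text{almost everywhere}.$$
Let $E(x,y)=y\log(x/y)$. Integrating over $s$, and using $q(z)=\int1\{t'<z\}\,dq(t')$, gives
$$M=\int_0^1[u+E(1,u)]\,dt,\qquad J=\iint_{t'<t}E(u(t'),u(t))\,dt\,dq(t')+\beta\int_0^1qu\,dt.$$
By the log-sum inequality, $E$ is concave, and it is strictly concave along any segment whose endpoints are not proportional. In particular, $M$ is concave.

If $\theta>0$, the part of the double integral with $t'<t_\theta$ equals $\theta\int E(1,u)$. It cancels the nonlinear part of $\theta M$. Thus, for every $\theta<\bar q$,
$$L_\theta=\iint_{t_\theta<t'<t}E(u(t'),u(t))\,dt\,dq(t')+\max\{-\theta,0\}\int_0^1E(1,u)\,dt+\text{affine}.$$
This is concave. The ratio of two distinct profiles is right-continuous and equals one at $t_\theta$, so it is not almost everywhere constant on $(t_\theta,1)$. The double integral is therefore strictly concave along the segment joining them. ∎

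### D.2 Proof of Theorem 2(i)

Segments in $\mathcal F_\theta$ are always taken in profiles. By Lemma 6, the upper part of an optimum with multiplier $\theta$ belongs to $\mathcal F_\theta$.

Suppose some optimum at a mean $m_0$ has exclusion. Let $F^*$ be its upper part, with mean $m_S\in(m_0,1)$ and lowest value $B^*>a$. Put
$$R(m)=\frac{V(m)}{m-a},\qquad\rho=R(m_0)=\frac{J(F^*)}{m_S-a}>0.$$

*Step 1: All optima with exclusion have the same upper part.* The ratio $R$ is nonincreasing and $R(m_S)\ge\rho$. Hence $R=\rho$ on $[m_0,m_S]$, and
$$L_\rho(G)\le0=L_\rho(F^*)\quad\text{for all }G\text{ on }[a,1]\text{ with }M(G)\ge m_0.\tag{D.1}$$
Thus $F^*$ is optimal at $m_S$ with multiplier $\rho$, and it is a local maximizer of $L_\rho$ on $\mathcal F_\rho$. By Proposition 1,
$$L_\rho(F)<0\quad\text{for all }F\in\mathcal F_\rho\setminus\{F^*\}.\tag{D.2}$$
Let another optimum with exclusion, at any mean, have upper part $F'$ and ratio $\rho'$. By symmetry we may suppose $\rho'\ge\rho$. Then $F'\in\mathcal F_\rho$ and $L_\rho(F')\ge0$, so $F'=F^*$.

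*Step 2: The exclusion interval.* Let $m_B\le m_0$ be the infimum of the interval $\{R=\rho\}$. Take $m>m_B$ in this interval and any optimum $G$ at $m$. Dilute $G$ to a mean in $(m_B,m)$. The result is optimal, and Lemma 5 holds with equality, so it has exclusion. By Step 1 it is a mixture of $F^*$ and $\delta_a$, and therefore so is $G$.

It follows that the interval ends at $m_S$ and that the optimum on $(m_B,m_S]$ is the stated mixture. For $m<m_S$, its atom at $a$ is excluded by Lemma 5. This requires $\lambda B^*\ge a$. Letting $m\downarrow m_B$ gives the lower bound on $m_B$. Outside $[m_B,m_S)$, Step 1 rules out exclusion.

*Step 3: Higher means.* Fix $\theta<\rho$. Let $G$ maximize $L_\theta$ among distributions on $[a,1]$ with mean at least $m_0$. Its value $\Psi$ satisfies
$$\Psi\ge\Psi^*:=L_\theta(F^*)=(\rho-\theta)(m_S-a).$$
By (D.1), $M(G)\ge m_S$, so the restriction on the mean is slack.

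We claim that $G\in\mathcal F_\theta$. This is clear if $G=\delta_1$. Otherwise $G$ is optimal at its own mean, has multiplier $\theta$, and has no exclusion. It also has no admissible coordinate. Along one, the first-order condition and Lemma 7 would give $\theta>q(z_i)$ and make $L_\theta$ strictly convex.

It remains to rule out $G=\lambda F+(1-\lambda)\delta_a$, with upper part $F\in\mathcal F_\theta$ and a trading atom whose virtual value is $z_1\in(0,a)$. Refilling its face cannot raise $L_\theta$, so $q(z_1)\le\theta$. By (R3),
$$\Psi=\lambda L_\theta(F)+(1-\lambda)f(a,z_1).$$
Since $L_\theta(F)\le\Psi$, we obtain $f(a,z_1)\ge\Psi^*$.

Let $F'$ move along the segment from $F$ to $F^*$, and let $B'>a$ be its lowest value. Its virtual values exceed $z_1$. Form $G'$ by giving $F'$ the weight $(a-z_1)/(B'-z_1)$ and putting the rest at $a$. By (R3),
$$(B'-z_1)[L_\theta(G')-\Psi^*]=(a-z_1)[L_\theta(F')-\Psi^*]+(B'-a)[f(a,z_1)-\Psi^*].$$
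The right side is concave along the segment and nonnegative at both ends. Thus $L_\theta(G')\ge\Psi^*$ throughout.

The mean of $G'$ varies continuously from at least $m_S$ to less than $m_S$. Some $G'$ therefore has mean $m_S$ and payoff at least $J(F^*)$. It has an atom at $a$, which contradicts uniqueness at $m_S$. This proves the claim.

By Proposition 1, the maximizer is unique. Denote it by $F_\theta$. Since the restriction on the mean is slack, it is also the unique maximizer of $L_\theta$ on $\mathcal F_\theta$.

Now fix $m\in(m_S,1)$. Take a supporting line at $m$ to the concave envelope of $V$ on $[m_0,1]$. The function $V$ is upper semicontinuous, so $m$ is a convex combination of means at which this line touches $V$. The envelope lies below $\rho(\cdot-a)$ and equals it on $[m_0,m_S]$, so the slope $\theta$ of the line is at most $\rho$. It is not $\rho$, because that line touches $V$ only on $[m_0,m_S]$. Hence $\theta<\rho$, and the line touches $V$ only at $M(F_\theta)$. So $m=M(F_\theta)$, and $F_\theta$ is the unique optimum at $m$. It is regular and therefore has form (c).

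*Step 4: Lower means.* We show that form (c) is not optimal at any $m<m_S$. Together with Step 2, this leaves only (b) and (d) for $m<m_B$.

Suppose $F$ is such an optimum, with multiplier $\theta$. Since $R(m)\ge\rho$, (D.2) gives $F\notin\mathcal F_\rho$, so $\theta<\rho$. Step 3 then gives $\gamma:=L_\theta(F_\theta)-L_\theta(F)>0$.

Moving along $k_*$ from Lemma 6 produces $F^x\in\mathcal F_\theta$ with mean $m+x$ and $L_\theta(F^x)=L_\theta(F)+o(|x|)$. Mix the profiles of $F^x$ and $F_\theta$ with weights $1-\varepsilon$ and $\varepsilon$. These profiles have a common positive lower bound. The mean of the mixture is therefore within $C\varepsilon$ of $m+x$, for a constant $C$, and it is continuous in $x$. So it equals $m$ for some $|x|\le C\varepsilon$.

By concavity, this mixture has $L_\theta\ge L_\theta(F)+\gamma\varepsilon+o(\varepsilon)$. It is feasible and improves on $F$, a contradiction. ∎

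### D.3 Proof of Theorem 2(ii)

Let $\rho_0\in(0,\bar q]$ be the supremum of $J/M$ over distributions on $[0,1]$ with positive mean. Fix $t_0>0$ with $q(t_0)<\rho_0$.

For $G$ on $[a,1]$, let $\lambda=|\{z\ge t_0\}|$, let $F$ be the conditional distribution of these ranks, and put $D=\int_\lambda^1(v-a)$. Terms involving $F$ are omitted if $\lambda=0$. The distribution $F$ is supported on $[t_0,1]$. Since $f(v,z)\le vq(z)$, fact (R3) gives
$$J(G)\le\lambda J(F)+q(t_0)D+a\int_0^1q(z),\qquad M(G)-a=\lambda[M(F)-a]+D.\tag{D.3}$$

For $a=0$, (D.3) shows that the supremum $\rho_0$ can be taken over distributions on $[t_0,1]$. By compactness it is attained there, at some $F_0$. By Lemma 5, every proper mixture of $F_0$ and $\delta_0$ is optimal, and its buyers at zero are excluded. Thus the second case holds at $a=0$, with $m_B=0$ and $F^*=F_0$. By Step 1 above, $F_0$ is the only maximizer of $J/M$ supported on $[t_0,1]$.

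Fix $K>1+M_0/B_0$. For small $a>0$, let $G$ be optimal at $m=Ka$. As $a\downarrow0$, we have $\lambda\le m/t_0\to0$ and $\int q(z)\le\int q(v)\to0$. Diluting $F_0$ shows that $J(G)\ge\rho_0(m-a)$. With (D.3), this yields
$$\lambda[\rho_0M(F)-J(F)]+[\rho_0-q(t_0)]D\le o(a).$$
Both terms on the left are nonnegative. Hence $D=o(a)$, $\lambda M(F)=(K-1)a+o(a)$, and $J(F)/M(F)\to\rho_0$. Uniqueness gives $F\to F_0$.

The revenue curves of these distributions $F$ have slopes in $[t_0,1]$. By (R4), their lowest values therefore tend to $B_0$. For the revenue curve of $G$, we conclude that
$$\frac{r(\lambda)}a\to\frac{(K-1)B_0}{M_0}>1,\qquad r(1)\le a+\frac D{1-\lambda}=a+o(a).$$
So $r(\lambda)>r(1)$ for small $a$, and $G$ has exclusion. The second case therefore holds, with $m_B\le Ka$.

Its ratio satisfies $\rho\ge\rho_0>q(t_0)$, and $F^*\in\mathcal F_\rho$. All trading ranks thus have $z>t_0$, so $F^*=F$. Hence $m_S\to M_0$ and $B^*\to B_0$. The lower bound on $m_B$ in part (i) now gives $\liminf m_B/a\ge1+M_0/B_0$. Since $K$ was arbitrary, the limit follows. ∎

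### D.4 Proof of Theorem 2(iii)

Both arguments adapt ideas from Kyriazis (2026a, Appendices D.1 and D.3) to costs that are only $C^2$.

*Means close to $a$.* By part (i), there is no exclusion near $a>0$. Suppose optima of form (c) exist along a sequence $m_n\downarrow a$, with multipliers $\theta_n$. They converge to $\delta_a$.

Use the variable $\tau=-\log s$ on $[1,8]$. For large $n$ this range is separating, and by (R4) and monotonicity, $v_n$ and $z_n$ converge uniformly to $a$ on it. Equation (C.1) then forces $\theta_n\to q(a)$.

Put $t_n=c'(\theta_n)$. Divide $z_n-t_n$ and $v_n-t_n$ by the value of $v_n-t_n$ at $\tau=1$, and call the results $x_n$ and $y_n$. These functions are nondecreasing in $\tau$, with $0\le x_n\le y_n$ and $\dot y_n=y_n-x_n$. Hence $1\le y_n\le e^7$.

By Helly's theorem, a subsequence converges to some $(x,y)$ with $\dot y=y-x$. Rescale (C.1) in the same way and divide by $q'(a)$. Continuity of $q'$ gives, in the limit,
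$$(2-\beta)x-y=\text{constant}+\int_1^\tau x.$$
Thus $\ddot y=\dot y-y/(2-\beta)$. The characteristic roots have imaginary part at least $1/2$ in absolute value, so $y$ vanishes somewhere on $[1,8]$. This contradicts $y\ge1$. Only forms (b) and (d) remain.

*High low valuations.* Suppose exclusion is optimal at some mean. Let $\zeta$ be the lowest virtual value of $F^*$, so that $q(\zeta)\ge\rho>0$.

Attach to $F^*$ a vanishing mass with virtual value $t\le\zeta$, as in (R3). Then (D.1) gives $f(B^*,t)\le\rho(B^*-a)$. Deleting a vanishing mass of its lowest-valued buyers gives the reverse inequality at $t=\zeta$. Hence $f_z(B^*,\zeta)\ge0$, and
$$(B^*-\zeta)q(\zeta)\le f(B^*,\zeta)=\rho(B^*-a)\le q(\zeta)(B^*-a).$$
So $\zeta\ge a$. Since $B^*<1$, the inequality $f_z(B^*,\zeta)\ge0$ gives $(1-\zeta)q'(\zeta)>(1-\beta)q(\zeta)$. This contradicts the stated condition. ∎
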